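\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Sn}{\mathbb{S}_n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bb}{\mathsf{B}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\wcm}{\hat{\mathsf{M}}}
\newcommand{\acm}{\bar{\mathsf{M}}}
\newcommand{\wcr}{\hat{\mathsf{R}}}
\newcommand{\acr}{\bar{\mathsf{R}}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\per}{per}

\begin{document}

\title{Second-Order Rate-Distortion for Rankings:\\ The Price of a Worst-Case Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study lossy codes for permutations of length $n$ under the Kendall $\tau$-metric and the Chebyshev metric. The least size of a code with worst-case distortion $D$ is known to lie between the sphere-covering bound and $O(n\log n)$ times that bound. We prove that the upper estimate is correct up to a polylogarithmic factor. For any fixed $\epsilon>0$, this holds in the Chebyshev metric when $\epsilon n\le D\le(1-\epsilon)n$, and in the Kendall $\tau$-metric when $\epsilon n^{3/2}\le D\le(\frac14-\epsilon)n^2$. In the same ranges, the least size for average distortion $D$ under the uniform distribution is within a constant factor of the sphere-covering bound. These results determine the term of order $(\log n)/n$ in both rates. For smaller Kendall distortions we prove a weaker worst-case bound.
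\end{abstract}

\section{Introduction}

A deterministic algorithm that ranks $n$ items after $nR$ comparisons has at most $2^{nR}$ possible outputs. If the output must be within distance $D$ of the true ranking, these outputs form a lossy source code for permutations. Let $\wcm(D)$ be the least size of such a code when the guarantee holds for every ranking, and $\acm(D)$ the least size when it holds on average for a uniformly random ranking. These numbers limit the performance of approximate sorting, and they give the space needed to store a ranking approximately.

Wang, Mazumdar, and Wornell~\cite{WMW} found the logarithms of these numbers on the scale $n\log n$. Farnoud, Schwartz, and Bruck~\cite{FSB} obtained finer bounds for the Kendall $\tau$-metric and the Chebyshev metric. Their bounds rest on \cite[Theorem~4]{FSB}, which states that
\begin{equation}\label{eq:old}
\frac{n!}{\bb(D)}\le\wcm(D)\le\frac{n!}{\bb(D)}\bigl(1+\ln\bb(D)\bigr),
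\qquad
\frac{n!}{(D+1)\bb(D)}<\acm(D)\le\wcm(D).
\end{equation}
Here $\bb(D)$ is the size of a ball of radius $D$, and the upper bound comes from a theorem of Stein~\cite{Stein}. Schwartz and Vontobel~\cite{SV} later improved the estimates of Chebyshev balls, reducing the gap in the rate to at most $0.029$ bits per symbol. Better estimates of $\bb(D)$, however, cannot close the gaps in \eqref{eq:old} itself. Even with $\bb(D)$ known exactly, \eqref{eq:old} leaves an error of order $(\log n)/n$ in the rate, and it does not show whether a worst-case guarantee costs more than an average one.

We close these gaps up to a constant factor for average distortion, and up to a polylogarithmic factor for worst-case distortion, in the following ranges. Fix $\epsilon>0$. For the Chebyshev metric with $\epsilon n\le D\le(1-\epsilon)n$, and for the Kendall $\tau$-metric with $\epsilon n^{3/2}\le D\le(\frac14-\epsilon)n^2$, we prove
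\begin{equation}\label{eq:new}
\wcm(D)=\Omega\left(\frac{n}{\ln^{p}n}\right)\frac{n!}{\bb(D)},
\qquad
\acm(D)=\Theta(1)\frac{n!}{\bb(D)},
\end{equation}
with $p=5$ for the first metric and $p=20$ for the second. Since $\ln\bb(D)\le n\ln n$, a worst-case guarantee costs $\log_2n+O(\log\log n)$ more bits than an average one. The ranges include all of \cite[Theorem~16]{FSB}, the large Kendall distortions $D=cn^2+O(n)$ with $0<c<\frac14$, and the medium distortions $D=\Theta(n^{1+\alpha})$ with $\frac12\le\alpha<1$. The average-case result extends down to $D=\epsilon n$. For $0<\alpha<\frac12$ our worst-case bound exceeds the sphere-covering bound by the factor $n^{2\alpha-o(1)}$, and we do not determine the correct power of $n$.

The main contribution is the first bound in \eqref{eq:new}. To our knowledge, no improvement of the sphere-covering bound by an unbounded factor has been published for these ranges. The bound is an analog for permutations of the theorem of Coxeter, Few, and Rogers~\cite{CFR} that coverings of $\mathbb{R}^n$ by equal balls have density $\Omega(n)$, although the proofs are unrelated. In both metrics we start from a random permutation and modify it locally until it leaves every ball of the code. For the Kendall $\tau$-metric the modification uses vector balancing~\cite{BDGL,HSSZ}, and for the Chebyshev metric it rests on a switching argument.

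Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:non} gives a bound on $\acm(D)$ that applies to both metrics. Section~\ref{sec:ken} treats the Kendall $\tau$-metric, and Section~\ref{sec:cheb} the Chebyshev metric.

\section{Preliminaries and Definitions}\label{sec:prelim}

We mostly use the notation of~\cite{FSB}. Let $\Sn$ be the set of permutations of $[n]=\{1,\dots,n\}$. The Kendall $\tau$-distance between $\pi$ and $\sigma$ is the number of pairs of symbols that appear in opposite orders in the lists $[\pi(1),\dots,\pi(n)]$ and $[\sigma(1),\dots,\sigma(n)]$. The Chebyshev distance is $\max_i|\pi(i)-\sigma(i)|$. We write $\dist$ for the metric under discussion. In either metric, the number $\bb(r)$ of permutations within distance $r$ of a given one does not depend on the center. We allow any real $r$.

For a nonempty code $C\subseteq\Sn$, put $\dist(\pi,C)=\min_{\sigma\in C}\dist(\pi,\sigma)$. For an integer $D$, the number $\wcm(D)$ is the least $|C|$ with $\max_\pi\dist(\pi,C)\le D$, and $\acm(D)$ is the least $|C|$ with $\E\,\dist(\pi,C)\le D$ for uniform $\pi$. With $\lg=\log_2$, the rates are
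\[
\wcr(D)=\tfrac1n\lg\wcm(D),\qquad \acr(D)=\tfrac1n\lg\acm(D).
\]
We write $\delta=D/n$. The \emph{density} of $C$ at radius $r$ is $|C|\bb(r)/n!$. It equals the expected number of codewords within distance $r$ of a uniform permutation.

A random variable $\xi$ is \emph{$s$-subgaussian} if $\E e^{\lambda\xi}\le e^{\lambda^2s/2}$ for all real $\lambda$. For $y>0$, each of $P(\xi\ge y)$ and $P(\xi\le-y)$ is then at most $e^{-y^2/(2s)}$.

In asymptotic statements, $\epsilon\in(0,\frac14)$ is fixed and $n$ is sufficiently large. Implied constants depend only on $\epsilon$ and on other quantities declared to be fixed. In particular, they never depend on the code.

\section{Non-asymptotic Bounds}\label{sec:non}

The next lemma determines $\acm(D)$ up to a constant factor whenever balls grow geometrically near radius $D$.

\begin{lemma}\label{lem:avg}
Let $h,k$ be positive integers with $kh\le D\le n^2\le2^k$. Suppose that
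\[
2\le\frac{\bb(D+(j+1)h)}{\bb(D+jh)}\le A\qquad\text{for all integers }-k\le j<k.
\]
Then, in either metric,
\[
\frac{n!}{(A+3)\bb(D)}\le\acm(D)\le\left\lceil\frac{A\,n!}{\bb(D)}\right\rceil.
\]
\end{lemma}
\begin{IEEEproof}
The average distortion of $C$ is $\sum_{r\ge0}P(\dist(\pi,C)>r)$. If it is at most $D$, the union bound gives
\[
D\ge\sum_{r=0}^{D+h-1}\left(1-\frac{|C|\bb(r)}{n!}\right).
\]
Grouping the radii into intervals of length $h$, we find
\[
\sum_{r=0}^{D+h-1}\bb(r)\le h\Bigl(A+\sum_{j\ge0}2^{-j}\Bigr)\bb(D)+n^22^{-k}\bb(D)\le(A+3)h\bb(D).
\]
The lower bound follows.

For the upper bound, draw $M=\lceil n!/\bb(D-h)\rceil$ independent uniform codewords. Then $P(\dist(\pi,C)>r)\le e^{-M\bb(r)/n!}$, and this probability is zero for $r\ge n^2$. The expected average distortion is therefore at most
\[
D-h+h\sum_{j=0}^{k}e^{-2^j}+n^2e^{-2^{k+1}}\le D.
\]
Some code of size at most $M$ thus has average distortion at most $D$.
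\end{IEEEproof}

\section{The Kendall $\tau$-Metric}\label{sec:ken}

Throughout this section, $\epsilon n\le D\le(\frac14-\epsilon)n^2$. We first estimate the size and growth of balls. We then prove the worst-case bound, and finally specialize to the three distortion regimes of~\cite{FSB}.

\subsection{The Size of a Ball}

The distance $X$ from a uniform permutation to a fixed one is distributed as $U_1+\dots+U_n$, where the $U_j$ are independent and $U_j$ is uniform on $\{0,\dots,j-1\}$. Define
\[
\zeta(t)=\E e^{-tX}=\prod_{j=1}^n\frac{1-e^{-jt}}{j(1-e^{-t})},\qquad
\mathsf{I}(D)=-\frac1n\min_{t>0}\lg\bigl(e^{tD}\zeta(t)\bigr),\qquad
\theta=\ln\frac{\bb(D+1)}{\bb(D)}.
\]
The following lemma is a standard application of exponential tilting~\cite{BR}.

\begin{lemma}\label{lem:kball}
We have $\theta=\Theta(1/\delta)$ and $n!/\bb(D)=\Theta(\sqrt n)\,2^{n\mathsf{I}(D)}$. Moreover,
\begin{equation}\label{eq:conc}
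\bb(D+y)\le e^{\theta y}\bb(D)\qquad\text{for all real }y.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Convolution preserves log-concavity. Hence the law of $X$ and its sequence of partial sums are log-concave. This gives \eqref{eq:conc} for integer $y$, and rounding down gives it for real $y$.

Let $t$ attain the minimum in $\mathsf{I}(D)$, and let $P_t$ be the law obtained by weighting with $e^{-tX}/\zeta(t)$. Under $P_t$, the mean of $X$ is $D$, and the $U_j$ are independent geometric variables of ratio $e^{-t}$ conditioned on $U_j<j$. Comparison with the unconditioned variable shows that $tU_j$ has mean at most $1$ and a bounded third moment. In particular, $t\le1/\delta\le1/\epsilon$.

As a function of $t$, the mean of $X$ starts at $n(n-1)/4$. Its derivative is minus the variance, which is at least $-n^3$. Hence $t\ge\epsilon/(2n)$. For $j\ge n/2$, each of the first $\max\{2,\lfloor\epsilon/(4t)\rfloor\}$ values of $U_j$ therefore has probability $\Omega(t)$, so $tU_j$ has mean and variance $\Omega(1)$. It follows that $t=\Theta(1/\delta)$ and that $X$ has standard deviation $s=\Theta(\sqrt n/t)$. By Lyapunov's theorem, $X$ is asymptotically normal under $P_t$.

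A sequence of asymptotically normal log-concave laws on the integers, with variance tending to infinity, satisfies the local limit theorem~\cite[Lemma~2]{Bender}. That is, $\sup_k|sP_t(X=D+k)-\varphi(k/s)|\to0$, where $\varphi$ is the standard normal density. For integers $y=O(\delta)$ we obtain
\[
\frac{\bb(D+y)}{n!}=e^{tD}\zeta(t)\sum_{k\le y}e^{tk}P_t(X=D+k)
\sim\frac{\varphi(0)\,e^{t(D+y)}\zeta(t)}{(1-e^{-t})s}.
\]
Taking $y=0$ gives the estimate of $\bb(D)$. Taking $y=\pm\lceil\delta\rceil$ and using the log-concavity of $\bb$ gives $\theta\sim t$.
\end{IEEEproof}

\subsection{Worst-Case Distortion}

We use the Gram--Schmidt walk of Bansal, Dadush, Garg, and Lovett~\cite{BDGL}. We need the sharp constant in the exponent, which is due to Harshaw, S\"avje, Spielman, and Zhang.

\begin{theorem}[\cite{HSSZ}]\label{thm:gsw}
If $b_1,\dots,b_p\in\mathbb{R}^q$ have Euclidean norm at most $1$, then there is a random $x\in\{\pm1\}^p$ such that $\langle u,\sum_ix_ib_i\rangle$ is $\|u\|^2$-subgaussian for every $u\in\mathbb{R}^q$.
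\end{theorem}

The following consequence is the design of~\cite{HSSZ} in our notation. It gives signs that are almost as good as independent ones in every direction, and much better in a few chosen directions.

\begin{lemma}\label{lem:signs}
Let $0<\eta<1$, and let $w_1,\dots,w_k\in[-b,b]^p$ with $k\le K$. There is a random $x\in\{\pm1\}^p$ such that $\langle v,x\rangle$ is $\|v\|^2/(1-\eta)$-subgaussian for every $v\in\mathbb{R}^p$, and each $\langle w_h,x\rangle$ is $Kb^2/\eta$-subgaussian.
\end{lemma}
\begin{IEEEproof}
Apply Theorem~\ref{thm:gsw} to $b_i=\bigl(\sqrt{1-\eta}\,e_i,\ \sqrt{\eta/(Kb^2)}\,(w_h(i))_{h\le k}\bigr)$, where $e_i$ is the $i$th unit vector of $\mathbb{R}^p$.
\end{IEEEproof}

An ordered partition $\mathcal P$ of $[n]$ describes a random permutation $\pi$: list the parts in order, and arrange each part uniformly and independently. The \emph{margin} of a codeword $\sigma$ is
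\[
Z_\sigma(\mathcal P)=\theta\bigl(\E[\dist(\pi,\sigma)\mid\mathcal P]-D\bigr).
\]
To show that a code does not have worst-case distortion $D$, it suffices to find an ordered partition into singletons for which all margins are positive.

We refine partitions by means of signs $x_i=\pm1$, one for each symbol. Each part is replaced by its negative symbols followed by its positive symbols, and empty parts are dropped. Suppose $i$ and $j$ lie in the same part and $i$ precedes $j$ in $\sigma$. The contribution of this pair to the expected distance changes from $\frac12$ to $\frac12+\frac14(x_i-x_j)$. The margin therefore changes by exactly
\begin{equation}\label{eq:linear}
\theta\sum_iv_\sigma(i)x_i,\qquad v_\sigma(i)=\frac{\ell+1-2h}{4},
\end{equation}
where $\ell$ is the size of the part containing $i$, and $i$ is the $h$th symbol of that part in the order of $\sigma$. This is the rank-sum identity of Mann and Whitney~\cite{MW}. On a part of size $\ell$, whatever $\sigma$ is,
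\begin{equation}\label{eq:norm}
|v_\sigma(i)|\le\frac\ell4,\qquad\sum_iv_\sigma(i)^2=\frac{\ell^3-\ell}{48}.
\end{equation}

We now choose the initial partition. Put $\Lambda=\ln n$, assume that $\delta\ge\Lambda^{10}$, and let
\[
L=\bigl\lceil\max\{\Lambda^6,\ \Lambda\delta/\sqrt n\}\bigr\rceil.
\]
Then $\theta^2L^3=o(1)$. Let $g$ be the least integer for which
\[
T=\theta^2g\sum_{j=1}^L\frac{j^2-1}{12}=\theta^2g\,\frac{2L^3+3L^2-5L}{72}
\]
is at least $4\Lambda$, and put $m=gL$. We have
\begin{equation}\label{eq:par}
\frac{\theta^2gL^3}{36}\le T=4\Lambda+o(1),\qquad
m=\Theta\left(\min\left\{\frac{\delta^2}{\Lambda^{11}},\frac n\Lambda\right\}\right).
\end{equation}
In particular, $m\le n$ and $m=\Omega(\Lambda^9)$. Finally, define the decreasing function $\psi(z)=e^{-z-|z|/\Lambda}$.

\begin{lemma}\label{lem:start}
Suppose $\delta\ge\Lambda^{10}$, and let $C$ have density $\mu$ at radius $D$. There is an ordered partition $\mathcal P_0$, consisting of $g$ parts of size $L$ followed by singletons, such that
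\[
\sum_{\sigma\in C}\psi\bigl(Z_\sigma(\mathcal P_0)\bigr)=O\bigl(\mu\Lambda e^{-T/2}\bigr).
\]
\end{lemma}
\begin{IEEEproof}
Obtain a random partition $\mathcal P$ of this shape by cutting a uniform permutation $\pi$ into consecutive pieces. For fixed $\sigma$, write
\[
\theta(\dist(\pi,\sigma)-D)=Z_\sigma(\mathcal P)+Y.
\]
Here $Y$ is $\theta$ times the centered number of discordant pairs inside the parts. It is independent of $\mathcal P$ and has variance $T$. It is also a sum of independent symmetric variables bounded by $\theta L$.

Since $\psi(z+y)\ge\psi(z)\psi(y)$ and $|\psi'|\le2\psi$, inequality \eqref{eq:conc} gives
\[
\E\psi(Z_\sigma)\,\E\psi(Y)\le\int_{-\infty}^\infty\frac{\bb(D+z/\theta)}{n!}\,|\psi'(z)|\,dz\le4\Lambda\,\frac{\bb(D)}{n!}.
\]
Put $\lambda=1-1/\Lambda$. By symmetry, $\E\psi(Y)\ge\frac12\E e^{\lambda|Y|}\ge\frac12\E e^{\lambda Y}$. Each summand $\xi$ of $Y$ satisfies $\E e^{\lambda\xi}\ge1+\lambda^2\E\xi^2/2$. Using $\ln(1+u)\ge u(1-u)$, we get
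\[
\ln\E e^{\lambda Y}\ge(1-\theta^2L^2)\lambda^2T/2=T/2-O(1).
\]
Thus $\E\psi(Z_\sigma)=O(\Lambda e^{-T/2})\bb(D)/n!$. Sum over $\sigma\in C$, and choose a partition at which the sum is at most its mean.
\end{IEEEproof}

In the next proof, $\mathcal P_0$ is refined by a random process. When a margin becomes small, we keep it nearly constant from then on. This device comes from discrepancy theory, as in the walk of Lovett and Meka~\cite{LM}.

\begin{theorem}\label{thm:kworst}
In the Kendall $\tau$-metric, for $\epsilon n\le D\le(\frac14-\epsilon)n^2$ and $\delta=D/n$,
\[
\wcm(D)=\Omega\left(\min\left\{\frac{n}{\ln^{10}n},\frac{\delta^2}{\ln^{20}n}\right\}\right)\frac{n!}{\bb(D)}.
\]
\end{theorem}
\begin{IEEEproof}
For $\delta<\Lambda^{10}$ the claim follows from \eqref{eq:old}, so assume $\delta\ge\Lambda^{10}$. Let $C$ have density $\mu\le m/\Lambda^9$ at radius $D$. By \eqref{eq:par}, it suffices to find $\pi$ with $\dist(\pi,C)>D$. Take $\mathcal P_0$ from Lemma~\ref{lem:start}. Since $\mu\Lambda e^{-T/2}\le\Lambda/n=o(1)$, every initial margin exceeds $3$.

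\emph{The process.} Put
\[
J=\lceil2\lg\Lambda\rceil,\qquad N=\lceil\Lambda^3\rceil,\qquad K=m/\Lambda^7,\qquad \ell_j=(1+1/\Lambda)L2^{-j}.
\]
Divide the $m$ symbols in the large parts of $\mathcal P_0$ into $N$ fixed groups of size at most $\lceil m/N\rceil$. We perform rounds $j=0,\dots,J-1$, each consisting of $N$ steps. A step chooses the signs of one group and adds the corresponding terms of \eqref{eq:linear} to the running margins. The vectors $v_\sigma$ are those of the partition at the start of the round. At the end of the round we split the parts, and the running margins become the margins of the new partition. After the last round, one final step arranges each remaining part uniformly and independently, producing a permutation $\pi$.

A codeword becomes \emph{protected}, permanently, when its running margin is at most $3$ at the end of a step. In each step of round $j$ we draw the signs from Lemma~\ref{lem:signs}, with $\eta=1/\Lambda$ and $b=\ell_j/4$. The $w_h$ are the vectors $v_\sigma$ of the protected codewords, restricted to the current group. We abort if more than $K$ codewords are protected, or if after $j$ rounds some part has size greater than $\ell_j$. After an abort, all increments are taken to be zero.

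\emph{The increments.} Given the past, the increment $\xi_{\sigma,t}$ of the margin of $\sigma$ in step $t$ is $s_{\sigma,t}$-subgaussian, where $s_{\sigma,t}$ is known before the step. In a sign step, $s_{\sigma,t}$ is $\theta^2/(1-\eta)$ times the sum of $v_\sigma(i)^2$ over the group. In the final step, Hoeffding's lemma allows us to take $s_{\sigma,t}=\theta^2g2^J\ell_J^3=O(T4^{-J})=O(\Lambda^{-3})$. From \eqref{eq:norm} and \eqref{eq:par} we obtain three estimates.
\begin{enumerate}
\item[(a)] Every $s_{\sigma,t}$ is $O(\Lambda^{-2})$, since $\theta^2L^2m/N=O(\Lambda^{-2})$.
\item[(b)] In round $j$ the $m$ symbols lie in at most $g2^j$ parts, so
\[
\sum_ts_{\sigma,t}\le\frac{\theta^2}{1-\eta}\sum_{j\ge0}\frac{g2^j\ell_j^3}{48}+O(\Lambda^{-3})
=\bigl(1+O(1/\Lambda)\bigr)\frac{\theta^2gL^3}{36}\le T+O(1).
\]
\item[(c)] Once $\sigma$ is protected, each of its increments in round $j$ is conditionally $\theta^2K\Lambda\ell_j^2$-subgaussian. Given the history up to its protection, the sum of all its later increments is therefore subgaussian with parameter $O(\theta^2L^2K\Lambda N+\Lambda^{-3})=O(\Lambda^{-2})$.
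\end{enumerate}

\emph{An abort is unlikely.} Let $a=1+1/\Lambda$, and let $Z_{\sigma,t}$ be the running margin after step $t$. Then
\[
W_{\sigma,t}=\exp\Bigl(-aZ_{\sigma,t}-\frac{a^2}2\sum_{u\le t}s_{\sigma,u}\Bigr)
\]
is a positive supermartingale, and $W_{\sigma,0}=\psi(Z_\sigma(\mathcal P_0))$. By (b), $W_{\sigma,t}=\Omega(e^{-T/2})$ at the step in which $\sigma$ becomes protected. The maximal inequality for supermartingales and Lemma~\ref{lem:start} show that the expected number of codewords ever protected is
\begin{equation}\label{eq:few}
O(e^{T/2})\sum_{\sigma\in C}W_{\sigma,0}=O(\mu\Lambda)=O(K/\Lambda).
\end{equation}
So the first kind of abort has probability $o(1)$.

The sum of the signs given to one part in round $j$ is $2\ell_j$-subgaussian, conditionally on the earlier rounds. There are at most $nJ$ such sums. With probability $1-o(1)$, each of them has absolute value at most $\Lambda^{2/3}\sqrt{\ell_j}$. On this event, the largest part size $p_j$ after $j$ rounds satisfies $2p_{j+1}\le p_j+\Lambda^{2/3}\sqrt{\ell_j}$. Since $L\ge\Lambda^6$,
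\[
2^jp_j\le L+O\bigl(\Lambda^{2/3}\sqrt{2^JL}\bigr)=L\bigl(1+O(\Lambda^{-4/3})\bigr).
\]
Thus $p_j\le\ell_j$, and the second kind of abort also has probability $o(1)$.

\emph{All final margins are positive.} By (a) and the Cauchy--Schwarz inequality applied conditionally on the past,
\[
\E\bigl[W_{\sigma,t}\mathbf 1\{\xi_{\sigma,t}<-1\}\bigr]\le e^{-\Omega(\Lambda^2)}\,\E W_{\sigma,t-1}\le e^{-\Omega(\Lambda^2)}W_{\sigma,0}.
\]
As in \eqref{eq:few}, the expected number of codewords that become protected through an increment below $-1$ is then $O(\mu\Lambda NJ)e^{-\Omega(\Lambda^2)}=o(1)$. Every other protected codeword has margin greater than $2$ when it becomes protected. By (c) and \eqref{eq:few}, the expected number of codewords whose later increments sum to $-2$ or less is $O(\mu\Lambda)e^{-\Omega(\Lambda^2)}=o(1)$. A codeword that is never protected ends with margin greater than $3$.

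Hence, with probability $1-o(1)$, the process does not abort and all final margins are positive. In that case $\dist(\pi,C)>D$.
\end{IEEEproof}

\subsection{Small, Medium, and Large Distortion}

The results of this section combine as follows.

\begin{theorem}\label{thm:krate}
In the Kendall $\tau$-metric, for $\epsilon n\le D\le(\frac14-\epsilon)n^2$, we have $\acm(D)=\Theta(n!/\bb(D))$ and
\[
\acr(D)=\mathsf{I}(D)+\frac{\lg n}{2n}+O\left(\frac1n\right).
\]
If in addition $D\ge\epsilon n^{3/2}$, then
\[
\wcr(D)=\mathsf{I}(D)+\frac{3\lg n}{2n}+O\left(\frac{\lg\lg n}n\right).
\]
\end{theorem}
\begin{IEEEproof}
Lemma~\ref{lem:kball}, with $\epsilon/2$ in place of $\epsilon$, gives $\ln(\bb(r+1)/\bb(r))=\Theta(1/\delta)$ for all integers $r$ with $|r-D|\le\epsilon D$. So Lemma~\ref{lem:avg} applies with $k=\lceil2\lg n\rceil$, a suitable $h=\Theta(\delta)$, and $A=O(1)$. The rates follow from Lemma~\ref{lem:kball}, Theorem~\ref{thm:kworst}, and the upper bound in \eqref{eq:old}.
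\end{IEEEproof}

For small distortion, $D=cn+O(1)$ with fixed $c>0$, it is shown in \cite[Theorem~9]{FSB} that $\bb(D)=\Theta\bigl(\binom{n+D-1}{D}\bigr)$. Stirling's formula then gives
\[
\acr(D)=\frac{\lg n!}{n}-\lg\frac{(1+c)^{1+c}}{c^c}+\frac{\lg n}{2n}+O\left(\frac1n\right).
\]
We obtain no worst-case improvement in this regime.

For medium distortion, $D=\Theta(n^{1+\alpha})$ with fixed $0<\alpha<1$, we have
\[
\min\{1,2\alpha\}\lg n-O(\lg\lg n)\le n\bigl(\wcr(D)-\acr(D)\bigr)\le\lg n+O(\lg\lg n).
\]

For large distortion, $D=cn^2+O(n)$ with fixed $0<c<\frac14$, put $f(x)=\lg((1-e^{-x})/x)$. Then
\[
\lg\zeta(\beta/n)=\sum_{j=1}^nf(\beta j/n)-nf(\beta/n)=n\int_0^1f(\beta x)\,dx+O(1),
\]
uniformly for bounded $\beta>0$. The integral is the known free energy of the Mallows model~\cite{Starr}. The minimizer in $\mathsf{I}(D)$ is $\Theta(1/n)$, and the function in braces below is convex, decreasing near $0$, and tends to infinity. Therefore, in Theorem~\ref{thm:krate},
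\[
\mathsf{I}(D)=-\min_{\beta>0}\left\{\beta c\lg e+\int_0^1f(\beta x)\,dx\right\}+O\left(\frac1n\right).
\]

\section{The Chebyshev Metric}\label{sec:cheb}

In this section we read $\pi(i)$ as the \emph{rank} of \emph{item} $i$, and we consider integer radii $\epsilon n\le r\le(1-\epsilon)n$. When a lemma is applied to radii close to $D$, we use it with $\epsilon/2$. We first describe a typical point of a ball, then prove the worst-case bound, and then derive the rates.

\subsection{Typical Points of a Ball}

Relabeling the items moves the center of any ball to the identity. In this subsection, $\pi$ is therefore uniform in the ball of radius $r$ around the identity. The proofs use the switching method~\cite{McKay}.

Suppose that $\pi(j)=v<j$. At least $j-v$ items $i<j$ have a rank $u=\pi(i)>v$. For such an item, both $i-v$ and $j-u$ lie strictly between $i-u\ge-r$ and $j-v\le r$. The case $v>j$ is symmetric. Thus every item $j$ has at least $|j-\pi(j)|$ \emph{partners}: items with which it can exchange ranks so that both new displacements are less than $r$.

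\begin{lemma}\label{lem:cells}
Let $\mathcal Q$ be a set of pairs $(j,v)$ with $|j-v|\ge r/2$, and let $X$ count the pairs in $\mathcal Q$ with $\pi(j)=v$. Then $\E X\le4|\mathcal Q|/r$, and $P(X\ge a)\le2^{-a}$ whenever $22|\mathcal Q|/r\le a\le r/5$.
\end{lemma}
\begin{IEEEproof}
Fix $(j,v)\in\mathcal Q$, and condition on the presence of at most $r/4$ other specified pairs. If $\pi(j)=v$, at least $r/4$ exchanges of $j$ with a partner preserve the condition. The result of an exchange determines $\pi$. So the conditional probability of $\pi(j)=v$ is at most $4/r$. This gives the bound on $\E X$. With $k=\lceil a\rceil$ and $a>0$, it also gives
\[
P(X\ge a)\le\binom{|\mathcal Q|}{k}\left(\frac4r\right)^k\le\left(\frac{4e|\mathcal Q|}{rk}\right)^k\le2^{-a}.
\]
\end{IEEEproof}

\begin{lemma}\label{lem:growth}
We have $\bb(r)=O(\bb(r-1))$.
\end{lemma}
\begin{IEEEproof}
Call an item extreme if its displacement is exactly $r$, and let $N_y$ count the points of the ball with $y$ extreme items. Exchanging an extreme item $j$ with a partner that is not extreme lowers $y$ by one. The exchange can be undone given the old pair $(j,\pi(j))$, which has at most $2n$ possible values. Hence $y(r-y)N_y\le2nN_{y-1}$, and so $N_y\le(4n/r)^yN_0/y!$ for $y\le r/2$. By Lemma~\ref{lem:cells} and Markov's inequality, at least half of the ball has $y\le16n/r$. Since $N_0=\bb(r-1)$, we get $\bb(r)\le2e^{4n/r}\bb(r-1)$.
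\end{IEEEproof}

For a general center $\sigma$, call $\sigma(i)-r$ the \emph{$\sigma$-floor} of item $i$. A rank $v\le r$ is within distance $r$ of $\sigma(i)$ if and only if it is at least the $\sigma$-floor of $i$. Thus, among the lowest $r$ ranks, moving an item up never takes a permutation out of a ball.

Let $m_0=\lfloor\epsilon n/1000\rfloor$. For an integer $1\le L\le\sqrt n$, put $g=\lfloor m_0/L\rfloor$ and $m=gL$, and divide the ranks $1,\dots,m$ into $g$ intervals of length $L$, called \emph{windows}. For a permutation in the ball around $\sigma$, an item is \emph{tight} for $\sigma$ if its rank and its $\sigma$-floor lie in the same window. That window is then also called tight. Let $T$ denote the number of tight windows.

\begin{lemma}\label{lem:tight}
There is a constant $\kappa=\kappa(\epsilon)\in(0,1)$ such that, for $1\le L\le\sqrt n$,
\[
P(T\le\kappa L)\le4\cdot2^{-\kappa L}+2^{-\Omega(n)}.
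\]
\end{lemma}
\begin{IEEEproof}
The items with floors in $[m]$ are $r+1,\dots,r+m$. Call such an item $j$ \emph{mobile} if $m_0<\pi(j)\le2r-2m_0$, and let $F$ be the event that at least $m/10$ of them are not mobile. Their ranks never exceed $2r+m_0$. So Lemma~\ref{lem:cells} applies with $|\mathcal Q|\le4mm_0$, and $P(F)\le2^{-m/10}$.

Suppose that $\pi\notin F$ and $T=y\le g/10$. There are at least $mL/2$ pairs $t\le v$ lying in a common window. Discard the pairs for which this window is tight or $r+t$ is not mobile. Each condition removes at most $mL/10$ pairs, so at least $mL/4$ remain. For a remaining pair, put $j=r+t$, $w=\pi(j)$, and $i=\pi^{-1}(v)$. Since $i\le r+m_0$, item $i$ may take any rank in $(m_0,r]$. Give $j$ the rank $v$, and complete the move in one of two ways.
\begin{itemize}
\item If $w\le r$, give $i$ the rank $w$. This move has weight $1$.
\item If $w>r$, choose a rank $u\in(m_0,r]$ whose item $i'$ exceeds $r-2m_0$. There are at least $m_0$ choices. Give $i$ the rank $u$ and $i'$ the rank $w$. This is allowed because $r-2m_0<i'\le2r$ and $r<w\le2r-2m_0$. Each such move has weight $1/m_0$.
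\end{itemize}
The only rank in $[m]$ whose item changes is $v$. The result therefore has $y+1$ tight windows, and $j$ is the only tight item in the new one. To undo a move it suffices to know that window, the rank $w$, and in the second case the rank $u$. Writing $p_y=P(T=y)$ and counting the total weight in two ways, we get
\[
\bigl(p_y-P(F)\bigr)\frac{mL}4\le(y+1)\Bigl(n+\frac{n^2}{m_0}\Bigr)p_{y+1}.
\]

Both $m$ and $m_0$ are $\Theta(n)$, and $g=\Omega(L)$. For a small enough $\kappa$, it follows that $p_y\le P(F)+p_{y+1}/2$ for all $y<h=\lfloor2\kappa L\rfloor$. Hence $p_y\le2P(F)+2^{y-h}$ for $y\le h$. Summing over $y\le\kappa L$ proves the lemma.
\end{IEEEproof}

\subsection{Worst-Case Distortion}

Moving a tight item to the bottom of its window pushes a permutation to distance at least $r$ from the corresponding codeword, and raises other ranks by at most one. We want to do this for all nearby codewords at once. The obstacle is that two codewords may need different items of the same window. The next lemma will show that such conflicts are rare in a code of small density. It resembles the Clarkson--Shor bound on shallow vertices of an arrangement~\cite{CS}, but has a direct proof.

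\begin{lemma}\label{lem:boxes}
Let $U_1,\dots,U_k$ be sets of size $s$. Consider a finite family of boxes $A_1\times\dots\times A_k$, with repetitions allowed, where $A_l\subseteq U_l$ and $|U_l\setminus A_l|\le\eta s$. Each box comes with sets $F_l\subseteq U_l$ of size at most $L$. Call $u\in U_1\times\dots\times U_k$ a \emph{corner} if it lies in at most $K$ boxes and, for every $l$, one of the boxes containing it has $u_l\in F_l$. If $\rho\ge\max\{2KL/s,\ 2k^2\eta\}$, then there are at most $(\rho s)^k$ corners.
\end{lemma}
\begin{IEEEproof}
We use induction on $k$, the case $k=0$ being trivial. Let $N$ be the number of boxes. If $N\le2K$, each coordinate of a corner has at most $2KL\le\rho s$ possible values.

If $N>2K$, a corner lies outside at least $N/2$ boxes. So for some $l$, we have $u_l\notin A_l$ for at least $N/(2k)$ boxes. For each $l$, at most $2k\eta s$ values of $u_l$ have this property. Fix $l$ and such a value. The other coordinates form a corner for the boxes with $u_l\in A_l$, after their $l$th factor is deleted. The number of corners is therefore at most $k\cdot2k\eta s\cdot(\rho s)^{k-1}\le(\rho s)^k$.
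\end{IEEEproof}

\begin{theorem}\label{thm:cworst}
In the Chebyshev metric, for $\epsilon n\le D\le(1-\epsilon)n$,
\[
\wcm(D)=\Omega\left(\frac n{\ln^5n}\right)\frac{n!}{\bb(D)}.
\]
\end{theorem}
\begin{IEEEproof}
Let $r=D+1$, and let $\gamma\in(0,1)$ be a small constant to be chosen below. Put
\[
k=\lceil3\lg n\rceil,\quad L=\lceil k/\kappa\rceil,\quad s=\lfloor\gamma n/L^3\rfloor,\quad K=\gamma^2n/L^5,\quad\eta=22s/r.
\]
Note that $m+s\le r$. Let $C$ have density at most $K/4$ at radius $r$. By Lemma~\ref{lem:growth}, it suffices to find $\pi^*$ with $\dist(\pi^*,C)\ge r$.

\emph{Good permutations.} Let $\cN(\pi)$ be the set of codewords within distance $r$ of $\pi$. For $\sigma\in\cN(\pi)$, let $T(\sigma,\pi)$ be the number of tight windows. For $v\in[m]$, let $b_v(\sigma,\pi)$ be the number of items with rank in $(v,v+s]$ and $\sigma$-floor greater than $v$. Call $\pi$ \emph{good} if $|\cN(\pi)|\le K$ and every $\sigma\in\cN(\pi)$ satisfies
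\begin{equation}\label{eq:typ}
k\le T(\sigma,\pi)\le L,\qquad b_v(\sigma,\pi)\le\eta s\quad\text{for all }v\in[m].
\end{equation}
A uniform point of the ball around $\sigma$ violates \eqref{eq:typ} with probability $O(n^{-3})$. For the first inequality this is Lemma~\ref{lem:tight}. For the second, use Lemma~\ref{lem:cells} with $|\mathcal Q|\le mL$. For the third, use it with $|\mathcal Q|\le s^2$, since an item counted by $b_v$ has both its rank and its floor in $(v,v+s]$. Also, $\E|\cN(\pi)|\le K/4\le n$ for uniform $\pi\in\Sn$. By Markov's inequality, at least half of all permutations are good.

Call an item \emph{marked} in $\pi$ if it is tight for some member of $\cN(\pi)$. Call $(\sigma,\pi)$ \emph{blocked} if $\pi$ is good, $\sigma\in\cN(\pi)$, and every window that is tight for $\sigma$ holds at least two marked items. We show by double counting that there are $o(n!)$ blocked pairs.

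\emph{Switching a blocked pair.} Given a blocked pair $(\sigma,\pi)$, let $V_1,\dots,V_k$ be the first $k$ windows that are tight for $\sigma$. In each $V_l$, select an item that is tight for $\sigma$, and a different marked item. Let $v_l$ be the rank of the latter, and let $\sigma_l\in\cN(\pi)$ be a codeword for which it is tight. Put $U_l=\{v_l+1,\dots,v_l+s\}$.

Call $u\in U_1\times\dots\times U_k$ \emph{admissible} if the $u_l$ are distinct, none of them lies in $V_1\cup\dots\cup V_k$, and the item of rank $u_l$ has floor at most $v_l$ with respect to each of $\sigma,\sigma_1,\dots,\sigma_k$. By \eqref{eq:typ}, the fraction of tuples that are not admissible is at most
\[
k\left(\frac{k+kL}s+(k+1)\eta\right)=o(1).
\]
So there are at least $s^k/2$ admissible tuples. For each of them, form $\pi'$ by exchanging the items of ranks $v_l$ and $u_l$ for all $l$. Then:
\begin{enumerate}
\item[(i)] $\sigma,\sigma_1,\dots,\sigma_k\in\cN(\pi')$, because the items moving down respect their floors, and those moving up stay among the lowest $r$ ranks.
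\item[(ii)] $V_1,\dots,V_k$ are still tight for $\sigma$, and $T(\sigma,\pi')\le L+k\le2L$.
\item[(iii)] $b_v(\sigma_l,\pi')\le\eta s+2k\le2\eta s$ for all $l$ and all $v\in[m]$.
\end{enumerate}

\emph{Counting in reverse.} The data $\sigma$, $\pi'$, $(v_l)$, and $u$ determine $\pi$. By (i), there are at most $|C|\bb(r)$ choices of $(\sigma,\pi')$. By (ii), there are then at most $\binom{2L}kL^k\le(2eL^2/k)^k$ choices of $(v_l)$. Fix these choices, which also fix the $V_l$ and $U_l$.

To each $\tau\in\cN(\pi')$ with $b_{v_l}(\tau,\pi')\le2\eta s$ for all $l$, associate a box as follows. Let $A_l$ be the set of ranks in $U_l$ whose item in $\pi'$ has $\tau$-floor at most $v_l$. Let $F_l$ be the set of ranks in $U_l$ whose item in $\pi'$ has $\tau$-floor in $V_l$. Then $|U_l\setminus A_l|\le2\eta s$. Also $|F_l|\le L$, since different items have different $\tau$-floors.

Every $u$ that arises from a switching is a corner of this family. Indeed, if $u$ lies in the box of $\tau$, then undoing the exchanges respects all $\tau$-floors, so $\tau\in\cN(\pi)$. As $\pi$ is good, $u$ lies in at most $K$ boxes. Next, by (i) and (iii), each $\sigma_l$ has a box. This box contains $u$ because $\sigma_l\in\cN(\pi)$. It has $u_l\in F_l$ because the item of rank $v_l$ in $\pi$ is tight for $\sigma_l$.

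Lemma~\ref{lem:boxes}, with $2\eta$ in place of $\eta$, leaves at most $(\rho s)^k$ choices of $u$, where
\[
\rho=\max\{2KL/s,\ 4k^2\eta\}=O(\gamma/L).
\]
The implied constant does not depend on $\gamma$. Since $L/k=O(1)$, we can choose $\gamma$ so that $2eL^2\rho/k\le\frac12$. The number of blocked pairs is then at most
\[
\frac2{s^k}\,|C|\bb(r)\left(\frac{2eL^2}k\right)^k(\rho s)^k\le2^{1-k}Kn!=o(n!).
\]

\emph{An uncovered permutation.} Choose a good $\pi$ that belongs to no blocked pair. In every window that holds exactly one marked item, move that item to the lowest rank of the window, and raise the items it passes by one. Call the result $\pi^*$.

If $\sigma\in\cN(\pi)$, one of the items sent to the bottom of its window, say $i$, was tight for $\sigma$. Its new rank is at most its $\sigma$-floor, so $\sigma(i)-\pi^*(i)\ge r$.

If $\sigma\in C\setminus\cN(\pi)$, some item $i$ has $|\sigma(i)-\pi(i)|\ge r+1$. If $\pi(i)>m$, its rank is unchanged. Otherwise $\sigma(i)-\pi(i)\ge r+1$ and $\pi^*(i)\le\pi(i)+1$. In all cases $\dist(\pi^*,\sigma)\ge r$.
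\end{IEEEproof}

\subsection{The Rate}

To express the result as a rate, we need $\bb(D)$ up to a constant factor. Define
\[
\mathsf{J}(\delta)=\inf_q\int_0^1\!\!\int_0^1q(x,y)\lg q(x,y)\,dx\,dy,
\]
where $q$ ranges over the probability densities with uniform marginals that vanish for $|x-y|>\delta$. Entropy problems of this form are known to govern the leading term of permutation counts~\cite{Muk}, and the discrete version is the one studied in~\cite{SV}. We claim no novelty for this leading term. The precision we need comes from the following result of McCullagh, in the form proved by Divoux and Wang.

\begin{theorem}[{\cite{McC}, \cite[Proposition~3.1]{DW}}]\label{thm:per}
Let $Q$ be an $n\times n$ doubly stochastic matrix, and put $H_{ij}=Q_{ij}-1/n$. Suppose that $\max_{i,j}|H_{ij}|\le A/n$ and $\|H\|_{\mathrm{op}}\le\rho$, for fixed $A$ and fixed $\rho<1$. Then, uniformly as $n\to\infty$,
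\[
\per Q\sim\frac{n!}{n^n}\det(I-H^{\mathsf T}H)^{-1/2}.
\]
\end{theorem}

\begin{lemma}\label{lem:cball}
For $\epsilon n\le D\le(1-\epsilon)n$, we have $n!/\bb(D)=\Theta(2^{n\mathsf{J}(D/n)})$.
\end{lemma}
\begin{IEEEproof}
Let $G_{ij}=1$ if $|i-j|\le r$ and $G_{ij}=0$ otherwise, so that $\bb(r)=\per G$. The function $\frac12\sum G_{ij}x_ix_j-\sum\ln x_i$ is at least $\sum(x_i^2/2-\ln x_i)$, so it attains a minimum over positive vectors $x$. At the minimum, the matrix $Q_{ij}=G_{ij}x_ix_j$ is symmetric and doubly stochastic.

Let $S$ be the sum of the $x_i$ over an interval of at most $r+1$ indices. Each $i$ in the interval has $x_iS\le1$, so $S\le\sqrt{r+1}$. The support of a row of $G$ is a union of two such intervals, which gives $x_i\ge1/(2\sqrt{r+1})$. This support has at least $r+1$ elements, so in turn $x_i\le2/\sqrt{r+1}$. Thus all nonzero entries of $Q$ are $\Theta(1/n)$.

For $p=\lceil2/\epsilon\rceil$, any two indices are joined by $\Omega(n^{p-1})$ walks with $p$ steps of length at most $r$. So all entries of $Q^p$ are $\Omega(1/n)$, and $\|H\|_{\mathrm{op}}^p=\|H^p\|_{\mathrm{op}}\le1-\Omega(1)$. Since also $\sum H_{ij}^2=O(1)$, the determinant in Theorem~\ref{thm:per} is $\Theta(1)$. From $\per Q=\bb(r)\prod x_i^2$ we get
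\[
\lg\frac{n!}{\bb(r)}=\Psi(r)+O(1),\qquad\text{where}\quad\Psi(r)=\sum_i\lg(nx_i^2)=\sum_{i,j}Q_{ij}\lg(nQ_{ij}).
\]

Every doubly stochastic $Q'$ supported on $|i-j|\le r$ satisfies $\sum Q'_{ij}\lg(nQ'_{ij})\ge\sum Q'_{ij}\lg(nQ_{ij})=\Psi(r)$. Averaging a density allowed in $\mathsf{J}(D/n)$ over the cells of the $n\times n$ grid, and dividing by $n$, gives such a matrix for $r=D$. By convexity, $\Psi(D)\le n\mathsf{J}(D/n)$. Conversely, for $r=D-1$ the step function with values $nQ_{ij}$ is an allowed density, so $n\mathsf{J}(D/n)\le\Psi(D-1)$. Lemma~\ref{lem:growth} shows that $\Psi(D-1)-\Psi(D)=O(1)$.
\end{IEEEproof}

\begin{theorem}\label{thm:crate}
In the Chebyshev metric, for $\epsilon n\le D\le(1-\epsilon)n$ and $\delta=D/n$, we have $\acm(D)=\Theta(n!/\bb(D))$, and
\[
\acr(D)=\mathsf{J}(\delta)+O\left(\frac1n\right),\qquad
\wcr(D)=\mathsf{J}(\delta)+\frac{\lg n}n+O\left(\frac{\lg\lg n}n\right).
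\]
\end{theorem}
\begin{IEEEproof}
A tight item has displacement greater than $r-L$. Applying Lemma~\ref{lem:tight} with $L=h$, for a large constant $h$, gives $\bb(r-h)/\bb(r)\le P(T=0)\le\frac12$. By Lemma~\ref{lem:growth}, $\bb(r)/\bb(r-h)=O(1)$. So Lemma~\ref{lem:avg} applies with $k=\lceil2\lg n\rceil$ and $A=O(1)$. The rates follow from Lemma~\ref{lem:cball}, Theorem~\ref{thm:cworst}, and the upper bound in \eqref{eq:old}.
\end{IEEEproof}

\end{document}
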